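\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal matchings with concave costs on the line\\ have polynomially many transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Two collections of $n$ points on the real line are matched at minimum total cost, a pair $(x,y)$ costing $|x-y|^p$. We ask how often the optimal matching can change while $p$ runs through $(0,1)$. Buklei showed that the largest possible number of transitions lies between $\Omega(n\alpha(n))$ and $n^{O(\log n)}$. We prove that it lies between $\Omega(n^2)$ and $O(n^{20})$, so its growth is polynomial. For the upper bound, we cut the configuration into blocks, express the minimum cost through subproblems on at most two blocks, and count zeros in Chebyshev spaces at many scales. For the lower bound, we join two distant clusters by one arc, whose endpoints move like the digits of a two-digit counter.
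\end{abstract}

\section{Introduction}

\subsection{The model}

A \textit{configuration} of $n$ pairs consists of points $x_1,\ldots,x_n$ and $y_1,\ldots,y_n$ on the real line, not necessarily distinct. A \textit{matching} is a permutation $\pi\in S_n$, which joins $x_i$ to $y_{\pi(i)}$ by an \textit{arc}. For $p\in(0,1)$, put
\[
C_p(\pi)=\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,\qquad F(p)=\min_{\pi\in S_n}C_p(\pi).
\]
A matching that attains the minimum is \textit{optimal} at $p$. In this range of exponents the cost is a strictly concave function of the distance, and which matching is optimal depends on $p$.

\subsection{Main question}

A \textit{transition} is a point of $(0,1)$ at which $F$ is not real analytic. Following Buklei \cite{Buklei}, we write $V_n^*$ for the maximum number of transitions over all configurations of $n$ pairs. The question is how fast $V_n^*$ grows.

\begin{remark}\label{rmk:coinciding}
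The function $|x-y|^p$ is a metric. Hence adding or deleting an $x$-point and a $y$-point at the same location leaves $F$ unchanged.
\end{remark}

\begin{remark}\label{rmk:pieces}
Two different cost functions $p\mapsto C_p(\pi)$ agree at only finitely many points (Theorem \ref{thm:descartes}). So there are finitely many transitions, and on an interval without transitions $F$ equals a single cost function. We call a cost function a \textit{piece of $F$ on $J$} if it equals $F$ on a nonempty open subinterval of the interval $J$.
\end{remark}

\subsection{Main result}

The main theorem of \cite{Buklei} states that $c_1n\alpha(n)\le V_n^*\le n^{c_2\log n}$ for large $n$, where $\alpha$ is the inverse Ackermann function. These bounds allow both almost linear and superpolynomial growth. We rule out both.

\begin{theorem}\label{thm:main}
For every $n\ge1$,
\[
\Big\lceil\frac n4\Big\rceil^2-1\;\le\;V_n^*\;\le\;76\,n^{20}.
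\]
\end{theorem}

\noindent We have not optimised the exponent $20$, and we do not determine the true order of growth between $n^2$ and $n^{20}$.

\begin{remark}
The recursion in \cite{Buklei} loses a power of $n$ at each of its $O(\log n)$ steps. In our recursion, passing to subproblems of about $2n/k$ pairs loses only a power of $k$. Two facts make this possible. First, if the points are cut into $k$ blocks, then $F$ is a linear combination of at most $2k^2$ minimum costs, each involving at most two blocks. Second, after a controlled subdivision of the range of $p$, the number of zeros of such a combination is bounded in terms of $k$ alone, however many exponentials it contains.
\end{remark}

\subsection*{Structure of the paper}

Earlier work is discussed in Section \ref{sec:literature}. Section \ref{sec:setup} collects the facts we need about matchings and about zeros of exponential sums. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}.

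\section{Literature review}\label{sec:literature}

McCann \cite{McCann} described optimal transport on the line for concave costs, including the non-crossing rule on which our arguments rest. Such costs are used to model the assignment of workers to jobs; see Boerma, Tsyvinski, Wang, and Zhang \cite{BTWZ}. The problem of counting transitions is due to Buklei \cite{Buklei}, whose bounds are the best earlier ones known to us. The lower bound there reproduces the envelopes of segments of Wiernik and Sharir \cite{WS}. We take two ideas from \cite{Buklei}: the reduction of the count to alternating configurations, and the use of slightly unequal gaps to steer the endpoint of a long arc.

\medskip\noindent
For a fixed cost, the non-crossing structure leads to fast algorithms; see Marcotte and Suri \cite{MS}, Aggarwal et al.\ \cite{ABKKS}, and Buss and Yianilos \cite{BY}. Delon, Salomon, and Sobolevski \cite{DSS} showed that an arc covered by another arc in an optimal matching survives when further points are added outside. They deduced a recursion containing an inclusion--exclusion of the minimum costs of overlapping intervals. This is the closest predecessor of our block formulas, Lemmas \ref{lem:two-block} and \ref{lem:three-block}. We derive those formulas from a submodularity inequality, which is the counterpart for matchings of the strong subadditivity of minimal areas proved by Headrick and Takayanagi \cite{HT}.

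\medskip\noindent
In parametric optimisation, a quasi-polynomial bound is sometimes the truth. For shortest paths with linear weights, Gusfield's bound of $n^{O(\log n)}$ breakpoints \cite{Gusfield} is matched by a construction of Carstensen \cite{Carstensen}; see also Mulmuley and Shah \cite{MulmuleyShah} and, for planar graphs, Gajjar and Radhakrishnan \cite{GR}. Using quadratic weights to make an optimum run through the digits of a counter is familiar from these constructions. Polynomial bounds are known on graphs of bounded tree-width, for weights that are polynomials of bounded degree \cite{FS}. Neither restriction holds in our problem.

\medskip\noindent
Counting zeros by subdividing into intervals on which a space of functions is Chebyshev is a classical method; see Voorhoeve and van der Poorten \cite{VvdP} and Koiran, Portier, and Tavenas \cite{KPT}. The subdivision we need, Lemma \ref{lem:subdivision}, is a statement of Grassmann convexity type in the sense of B.~Shapiro and M.~Shapiro \cite{SS}. They conjectured the bound $r(N-r)$ for the number of zeros of the Wronskian of $r$ independent solutions of a disconjugate equation of order $N$. The bound of order $N^{2r-3}$ due to Saldanha, Shapiro, and Shapiro \cite{SSS} is too large for our purpose, since $r$ is unbounded here. We use Lemma \ref{lem:subdivision} only as a tool and claim no priority for it, but we prove it in full.

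\section{Set-up and tools}\label{sec:setup}

For a configuration $S$, let $F_S(p)$ be its minimum cost, with $F_\emptyset=0$. When $p$ is fixed, we write $\Phi(S)=F_S(p)$. The function $\Phi$ is subadditive over disjoint unions. A configuration is \textit{alternating} if its points are distinct and the labels $x$ and $y$ alternate along the line, starting with either one.

It is convenient to close the line into a circle and to draw arcs as chords. This affects only the notion of adjacency; distances are always measured on the line. A \textit{cyclic interval} of a configuration is a possibly empty set of points that are consecutive on the circle.

\begin{theorem}[McCann \cite{McCann}]\label{thm:noncrossing}
If all $2n$ points are distinct and $0<p<1$, then no two chords of an optimal matching cross.
\end{theorem}

\begin{definition}[Layers]
List the points of a configuration in nondecreasing order, breaking ties arbitrarily. The \textit{height} $h(j)$ is the number of $x$-points minus the number of $y$-points among the first $j$ points. A \textit{layer} consists of all points whose positions $j$ in the list give the same value of $\max\{h(j-1),h(j)\}$.
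\end{definition}

\noindent The next lemma is standard; see \cite[Lemma 3.4]{Buklei}. We need it with ties allowed.

\begin{lemma}[Layering]\label{lem:layering}
In each layer the labels alternate and occur equally often, and $F$ is the sum of the minimum costs of the layers.
\end{lemma}

\begin{proof}
The height starts and ends at $0$, and it crosses each unit strip alternately upwards and downwards. This gives the first claim. If the points are distinct, Theorem \ref{thm:noncrossing} shows that the points between the ends of an optimal arc are matched among themselves. They contain equally many points of each label, so the two ends lie in the same layer. This proves the formula for distinct points. In general, separate tied points slightly in the chosen order, and use the continuity of minimum costs in the positions.
\end{proof}

\noindent Layering implies that a splitting of the minimum cost is inherited by suitable subsets.

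\begin{lemma}[Splitting]\label{lem:splitting}
Fix $p$. Let an alternating configuration $Y$ be partitioned into cyclic intervals $P_1,\ldots,P_s$ of even size, and suppose that $\Phi(Y)=\sum_i\Phi(P_i)$. Divide each $P_i$, starting from its first point, into \emph{couples} of neighbouring points. Then every union $Y'$ of couples satisfies
\[
\Phi(Y')=\sum_{i=1}^s\Phi(Y'\cap P_i).
\]
\end{lemma}

\begin{proof}
All couples begin with the same label, and by symmetry we may take it to be $x$. Let $S$ and $T$ be unions of couples, and let $S+T$ be their union with the points of $S\cap T$ taken twice. Going round the circle, the height of $S+T$ rises by the multiplicity of a couple at its first location and falls back at its second. The layers of $S+T$ are therefore a copy of $S\cup T$ and a copy of $S\cap T$. Lemma \ref{lem:layering} gives
\begin{equation}\label{eq:submodular}
\Phi(S\cup T)+\Phi(S\cap T)=\Phi(S+T)\le\Phi(S)+\Phi(T).
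\end{equation}
Put $\delta(Y')=\sum_i\Phi(Y'\cap P_i)-\Phi(Y')\ge0$. Let $Q\subset P_i$ be a couple disjoint from $Y'$. Inequality \eqref{eq:submodular} with $S=Y'$ and $T=(Y'\cap P_i)\cup Q$ says that $\delta(Y')\le\delta(Y'\cup Q)$. Adding the missing couples one by one, we get $\delta(Y')\le\delta(Y)=0$.
\end{proof}

\noindent We now turn to zeros. An \textit{exponential sum} is a function $\sum_ja_jb_j^{\,p}$ of $p$, with finitely many terms, real $a_j$, and $b_j>0$. Zeros are always counted without multiplicity.

\begin{definition}
A real vector space $V$ of exponential sums, of finite dimension, is \textit{Chebyshev} on an open interval $J$ if every nonzero $f\in V$ has at most $\dim V-1$ zeros in $J$.
\end{definition}

\begin{theorem}[Descartes' rule for exponential sums; see \cite{Jameson}]\label{thm:descartes}
For distinct $b_1,\ldots,b_N>0$, a nontrivial linear combination of $b_1^{\,p},\ldots,b_N^{\,p}$ has at most $N-1$ real zeros. Thus the span of these functions is Chebyshev on every open interval.
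\end{theorem}

\noindent The Chebyshev property passes to subintervals, but not to subspaces. We show that it can be restored on a subspace by cutting the interval at few points. For this we need a known fact about the totally nonnegative Grassmannian \cite{Postnikov,Oh}, whose short proof we include.

\begin{lemma}\label{lem:minors}
Let $v_1,\ldots,v_M\in\mathbb R^N$, with $M>N$. For an $N$-element set $I$ of indices, let $\Delta_I$ be the determinant of the vectors $v_i$, $i\in I$, in increasing order. Suppose that $\Delta_I\ge0$ for all $I$, and that $\Delta_I>0$ whenever $I$ is an interval modulo $M$. Then $\Delta_I>0$ for all $I$.
\end{lemma}

\begin{proof}
A \textit{run} of $I$ is a maximal cyclic interval contained in $I$. Suppose that some minor vanishes. Choose $I$ with $\Delta_I=0$ and a run $R$ of $I$ so that $R$ is as long as possible and, subject to this, the next element $c$ of $I$ after $R$ is as close to $R$ as possible. By hypothesis $I\ne R$, so $c\notin R$. Let $a$ be the first element of $R$, let $b$ be the index just after $R$, and let $d$ be the index just before $R$. Then $a,b,c,d$ are distinct and in cyclic order. With $Q=I\setminus\{a,c\}$, the three-term Pl\"ucker relation gives
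\[
0=\Delta_{Qac}\Delta_{Qbd}=\Delta_{Qab}\Delta_{Qcd}+\Delta_{Qad}\Delta_{Qbc}\ge\Delta_{Qad}\Delta_{Qbc},
\]
where $Qac$ means $Q\cup\{a,c\}$, and so on. The set $Qad$ has a run longer than $R$. The set $Qbc$ contains $R$ shifted one step towards $c$, so it has either a longer run or an equally long run closer to the next element. By the choice of $I$ and $R$, both $\Delta_{Qad}$ and $\Delta_{Qbc}$ are positive, a contradiction.
\end{proof}

\begin{lemma}[Subdivision]\label{lem:subdivision}
Let $V$ have dimension $N$ and be Chebyshev on a bounded open interval $J$. Let $U\subset V$ be a subspace of dimension $r\ge1$. Then $J$ can be cut at finitely many points into at most $rN$ open intervals, on each of which $U$ is Chebyshev.
\end{lemma}

\begin{proof}
Call a compact subinterval of $J$, possibly a single point, \textit{bad} if it contains $r$ zeros of some nonzero element of $U$. Put $K=rN$. We will show that there are no $K$ pairwise disjoint bad intervals. This suffices. Indeed, every finite family of bad intervals can then be pierced by $K-1$ points: repeatedly choose the leftmost right endpoint of an interval not yet pierced. By compactness of $\overline J^{\,K-1}$, some $K-1$ points pierce all bad intervals, and we cut $J$ there.

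Suppose, then, that there are $K$ disjoint bad intervals, numbered from left to right. In the $i$-th one, choose a set $H_i$ of $r$ zeros of a nonzero function $f_i\in U$.

\medskip
\emph{(1) A linear relation.} Let $e_t\in V^*$ be evaluation at $t$. Since $V$ is Chebyshev, any $N$ evaluations at distinct points of $J$ are independent. By continuity, $\det(e_{t_1},\ldots,e_{t_N})$ has constant sign for $t_1<\cdots<t_N$ in $J$. Choose the basis of $V^*$ so that this sign is positive.

The restrictions to $U$ of the $r$ functionals $e_t$, $t\in H_i$, all annihilate $f_i$, so they are dependent. Hence there is a nonzero $\varphi_i\in\operatorname{span}\{e_t:t\in H_i\}$ in the annihilator $U^\perp$. Define a nonzero linear map
\[
\xi_i:V^*\to V^*,\qquad \xi_i(v)=v(f_i)\,\varphi_i .
\]
It vanishes on $U^\perp$ and takes values in $U^\perp$. The maps with these two properties form a space of dimension $r(N-r)<K$, and the product of any two of them is zero. So there is a nontrivial relation $\sum_{i=1}^Kc_i\xi_i=0$. Put
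\[
X_i=\sum_{j\le i}c_j\xi_j\qquad(0\le i\le K).
\]
Then $X_0=X_K=0$, and $X_i^2=0$ gives $\det(1+\eps X_i)=1$ for all real $\eps$.

\medskip
\emph{(2) A deformation.} Choose $N$-element sets $G_0,\ldots,G_K\subset J$ with
\[
G_0<H_1<G_1<\cdots<H_K<G_K,
\]
and put $H_0=H_{K+1}=\emptyset$. For $\eps\in\mathbb R$, define
\[
v_t(\eps)=(1+\eps X_i)\,e_t\qquad\text{for }t\in H_i\cup G_i\cup H_{i+1}.
\]
The two definitions on $H_i$ agree, because $\xi_i(e_t)=f_i(t)\varphi_i=0$ there.

We claim that the determinant of any $N$ cyclically consecutive vectors $v_t(\eps)$ does not depend on $\eps$. This is clear if the indices lie in one set $H_i\cup G_i\cup H_{i+1}$, or in $G_K\cup G_0$. Otherwise they lie in some $G_{i-1}\cup H_i\cup G_i$ and include all of $H_i$. Apply the map $1-\eps X_{i-1}$, of determinant $1$. The vectors become $e_t$ for $t\in G_{i-1}\cup H_i$, and $e_t+\eps c_if_i(t)\varphi_i$ for $t\in G_i$. As $\varphi_i$ is a combination of the vectors indexed by $H_i$, the extra terms do not affect the determinant. This proves the claim.

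Consider the set of $\eps$ for which all ordered $N\times N$ minors of the vectors $v_t(\eps)$ are positive. It is open and contains $0$. By the claim and Lemma \ref{lem:minors}, it is also closed. Hence it is all of $\mathbb R$.

\medskip
\emph{(3) The contradiction.} Take $i\ge1$, $t\in G_i$, and $s\in G_0$. The minor indexed by $(G_0\setminus\{s\})\cup\{t\}$ is an affine function of $\eps$. It is positive on $\mathbb R$, so it is constant. Therefore $X_ie_t\in\operatorname{span}\{e_u:u\in G_0\setminus\{s\}\}$. This holds for every $s\in G_0$, and the evaluations on $G_0$ form a basis, so $X_ie_t=0$. The evaluations on $G_i$ also form a basis, so $X_i=0$. Thus $c_i\xi_i=X_i-X_{i-1}=0$ for all $i$, contradicting the choice of the relation.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

Until the last lemma of this section, $Z=\{z_1<\cdots<z_{2n}\}$ is an alternating configuration and $F=F_Z$.

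\begin{remark}
We extend the indices periodically, so that $z_{j+2n}=z_j$. An integer $g$ also names the \textit{gap} on the circle between $z_g$ and $z_{g+1}$. For $a\le b\le a+2n$, we write $(a,b]$ for the cyclic interval $\{z_{a+1},\ldots,z_b\}$. A set is \textit{closed} under a matching if its points are matched among themselves. If $(a,b]$ is closed, then $a$ and $b$ have the same parity. An optimal matching is optimal on each of its closed sets, so $\Phi$ is additive over disjoint closed sets.
\end{remark}

\begin{definition}\label{def:blocks}
For $3\le k<n$, fix a partition of $Z$ into $k$ intervals, called \textit{blocks}, each with $\lfloor2n/k\rfloor$ or $\lceil2n/k\rceil$ points. Write a block as $A=(\alpha_A,\beta_A]$.
\begin{itemize}
\item For a parity $\sigma\in\{0,1\}$, let $\alpha_A^\sigma\in\{\alpha_A,\alpha_A+1\}$ and $\beta_A^\sigma\in\{\beta_A-1,\beta_A\}$ be the elements of parity $\sigma$. Put $A^{\sigma\tau}=(\alpha_A^\sigma,\beta_A^\tau]$. This is $A$ with at most one point removed from each end.
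\item The family $\Scal_k$ of \textit{subproblems} consists of the sets
\[
A^{\sigma\sigma}\qquad\text{and}\qquad A^{\sigma\tau}\cup B^{\tau\sigma},
\]
where $A\neq B$ are blocks and $\sigma,\tau\in\{0,1\}$.
\item For fixed $p$ and a gap $g\in[\alpha_A,\beta_A]$ of parity $\sigma$, put
\[
L_A(g)=\Phi\big((\alpha_A^\sigma,g]\big),\qquad R_A(g)=\Phi\big((g,\beta_A^\sigma]\big).
\]
In particular, $L_A(\alpha_A)=R_A(\beta_A)=0$.
\end{itemize}
\end{definition}

\noindent There are at most $2k+4\binom k2=2k^2$ subproblems. Each is obtained from $Z$ by deleting one or two cyclic intervals of even size. Each is therefore an alternating configuration, with at most $\lceil2n/k\rceil$ pairs. The family $\Scal_k$ does not depend on $p$.

\begin{lemma}\label{lem:two-block}
For every non-crossing matching $\pi$ of $Z$, there are integers $\nu_S$, $S\in\Scal_k$, such that
\[
F(p)=\sum_{S\in\Scal_k}\nu_SF_S(p)
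\]
for all $p$ at which $\pi$ is optimal.
\end{lemma}

\begin{proof}
Fix a value of $p$ at which $\pi$ is optimal. All choices below depend only on $\pi$.

\medskip
\emph{(1) Bundles.} If $\pi$ has a chord between two different blocks, we call the set of all chords between these two blocks a \textit{bundle}. Suppose that two points of $A$ are matched into $B$. Since chords do not cross, any point of $A$ between them is matched into $A$ or into $B$. Hence the endpoints of different bundles do not interleave in $A$.

For every bundle meeting $A$, except the last one along $A$, cut $A$ at the gap just after the last endpoint of that bundle. This divides $A$ into \textit{cells}, one per bundle. No chord with both ends in $A$ passes over a cut, since it would cross a chord of the bundle. So, for each bundle, the union $D$ of its two cells is closed. A block meeting no bundle is closed as well; call it \textit{isolated}. Thus
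\begin{equation}\label{eq:bundles}
\Phi(Z)=\sum_{\text{bundles}}\Phi(D)+\sum_{A\text{ isolated}}\Phi(A).
\end{equation}

\emph{(2) The two sides of a bundle.} Take a bundle between $A$ and $B$, with $D=(a,b]\cup(c,d]$. Shifting the indices of $B$ by a multiple of $2n$, we may assume that
\[
\alpha_A\le a<b\le\beta_A\le\alpha_B\le c<d\le\beta_B\le\alpha_A+2n .
\]
Any chord of the bundle separates $(b,c]$ from $(d,a+2n]$, and $D$ is closed. So both of these intervals are closed. Let $\tau$ be the common parity of $b$ and $c$, and $\sigma$ that of $a$ and $d$.

Let $e\in[b,c]$ be the largest among $\beta_A$ and the indices of the partners of the points of $(b,\beta_A]$. None of these partners is in $B$, since all chords between $A$ and $B$ have their ends in $D$. Hence $\beta_A\le e\le\alpha_B$. The interval $(b,e]$ is closed: the points of $(b,\beta_A]$ have their partners in it, and if $e>\beta_A$, the points strictly between $z_{\beta_A}$ and $z_e$ are enclosed by the chord ending at $z_e$. It follows that $(e,c]$ is closed too.

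Exchanging the roles of $A$ and $B$, we obtain $e'$ with $\beta_B\le e'\le\alpha_A+2n$ such that $(d,e']$ and $(e',a+2n]$ are closed.

\medskip
\emph{(3) Removing the other blocks.} Apply Lemma \ref{lem:splitting} to the partition of $Z$ into the closed intervals $(b,e]$, $(e,c]$, and $(c,b+2n]$. Its couples are the sets $(g,g+2]$ with $g$ of parity $\tau$. For the subset $A^{\tau\tau}$, the lemma gives
\begin{equation}\label{eq:cut}
\Phi(A^{\tau\tau})=L_A(b)+R_A(b).
\end{equation}
Now take the subset $Z'=Z\setminus(\beta_A^\tau,\alpha_B^\tau]$. Since $(c,b+2n]$ is the disjoint union of the closed sets $D$, $(d,e']$, and $(e',a+2n]$, the lemma gives
\begin{equation}\label{eq:Zprime}
\Phi(Z')=R_A(b)+L_B(c)+\Phi(D)+\Phi\big((d,e']\big)+\Phi\big((e',a+2n]\big).
\end{equation}
Put $P=Z'\cap(a,d]=D\cup(b,\beta_A^\tau]\cup(\alpha_B^\tau,c]$. By subadditivity,
\begin{align*}
\Phi(Z')&\le\Phi(P)+\Phi\big((d,e']\big)+\Phi\big((e',a+2n]\big),\\
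\Phi(P)&\le R_A(b)+L_B(c)+\Phi(D).
\end{align*}
By \eqref{eq:Zprime}, both inequalities are equalities. We may therefore apply Lemma \ref{lem:splitting} again, to the alternating configuration $Z'$ and its cyclic intervals $P$, $(d,e']$, and $(e',a+2n]$. The set
\[
A^{\sigma\tau}\cup B^{\tau\sigma}=P\cup(d,\beta_B^\sigma]\cup(\alpha_A^\sigma,a]
\]
is a union of couples for this partition. We obtain
\begin{equation}\label{eq:pair}
\Phi(A^{\sigma\tau}\cup B^{\tau\sigma})=\Phi(D)+L_A(a)+R_A(b)+L_B(c)+R_B(d).
\end{equation}

\emph{(4) Summation.} Add \eqref{eq:pair} over all bundles. The terms $L$ and $R$ at the ends of blocks vanish. A cut $g$ in a block $A$ ends one cell and begins the next, so it contributes $R_A(g)+L_A(g)$. By \eqref{eq:cut}, applied to the cell that ends at $g$, this equals $\Phi(A^{\rho\rho})$, where $\rho$ is the parity of $g$. With \eqref{eq:bundles}, we get
\[
\Phi(Z)=\sum_{\text{bundles}}\Phi(A^{\sigma\tau}\cup B^{\tau\sigma})-\sum_{\text{cuts}}\Phi(A^{\rho\rho})+\sum_{A\text{ isolated}}\Phi(A).
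\]
An isolated block has even size and so belongs to $\Scal_k$. This is the required formula.
\end{proof}

\noindent For three blocks, two formulas cover all matchings.

\begin{lemma}\label{lem:three-block}
Let $k=3$. There are two integer linear combinations $\Psi_0,\Psi_1$ of the functions $F_S$, $S\in\Scal_3$, with the following property. For every non-crossing matching $\pi$, there is $\sigma\in\{0,1\}$ such that $F(p)=\Psi_\sigma(p)$ whenever $\pi$ is optimal at $p$.
\end{lemma}

\begin{proof}
Write the blocks as $A_i=(\alpha_i,\alpha_{i+1}]$, with $\alpha_{i+3}=\alpha_i+2n$. Let $S_i^\sigma=A_i^{\sigma\tau}\cup A_{i+1}^{\tau\sigma}$, where $\tau$ is the parity of $\alpha_{i+1}$; thus no point is removed where the two blocks meet. Put
\[
\Psi_\sigma=\sum_{i=1}^3\big(F_{S_i^\sigma}-F_{A_i^{\sigma\sigma}}\big).
\]
The chords of $\pi$ divide the disc into regions whose adjacency graph is a tree. Each gap borders one region, and consecutive gaps border adjacent regions. So the regions bordered by the gaps $\alpha_i,\ldots,\alpha_{i+1}$ form a subtree. The three subtrees meet pairwise, and hence they have a common vertex.

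We thus find gaps $g_i\in[\alpha_i,\alpha_{i+1}]$, with $g_{i+3}=g_i+2n$, that border the same region. No chord separates two of them, so the intervals $(g_i,g_{i+1}]$ are closed and all $g_i$ have the same parity $\sigma$. If $\pi$ is optimal at $p$, Lemma \ref{lem:splitting} for these three intervals gives
\begin{align*}
\Phi(S_i^\sigma)&=L_{A_i}(g_i)+\Phi\big((g_i,g_{i+1}]\big)+R_{A_{i+1}}(g_{i+1}),\\
\Phi(A_i^{\sigma\sigma})&=L_{A_i}(g_i)+R_{A_i}(g_i).
\end{align*}
Subtracting and summing over $i$, we get $\Psi_\sigma(p)=\sum_{i=1}^3\Phi\big((g_i,g_{i+1}]\big)=F(p)$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $J\subset(0,1)$ be an open interval in which no $F_S$, $S\in\Scal_k$, has a transition. Then the pieces of $F$ on $J$ span a space of dimension at most $2k^2$. If $k=3$, then $F$ has at most two different pieces on $J$.
\end{lemma}

\begin{proof}
On $J$, each $F_S$ equals a single exponential sum $f_S$. A piece of $F$ on $J$ is the cost of a matching that is optimal on an open subinterval. By Theorem \ref{thm:noncrossing} and Lemma \ref{lem:two-block}, it equals a fixed linear combination of the $f_S$ on that subinterval, and hence everywhere by analyticity. For $k=3$, Lemma \ref{lem:three-block} leaves only two possible combinations.
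\end{proof}

\noindent Let $W(n)$ be one plus the maximum number of transitions of an alternating configuration with at most $n$ pairs. We now use Lemma \ref{lem:rank} for all the block counts
\[
k_\ell=3^{2^\ell}\quad(\ell=0,1,2,\ldots)
\]
that are smaller than $n$. Note that $k_0=3$ and $k_{\ell+1}=k_\ell^2$.

\begin{lemma}\label{lem:recursion}
Let $n\ge4$, and let $Z$ have $T$ transitions. Then
\[
T+1\le\sum_{\ell:\;k_\ell<n}\frac{4^{\ell+1}}{3^8}\,k_\ell^{14}\;W\Big(\Big\lceil\frac{2n}{k_\ell}\Big\rceil\Big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda\ge1$ be the least index with $k_\Lambda\ge n$, and put $r_\ell=2k_\ell^2$. For $\ell<\Lambda$, let $E_\ell$ be the total number of transitions of the subproblems in $\Scal_{k_\ell}$. Then
\begin{equation}\label{eq:events}
E_\ell+1\le r_\ell\,W\big(\lceil2n/k_\ell\rceil\big).
\end{equation}
For $\ell=\Lambda,\Lambda-1,\ldots,1$, we cut $(0,1)$ at finitely many points into $M_\ell$ open intervals, the \textit{windows of level $\ell$}, with the following property:
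\begin{quote}
For each window $J$ of level $\ell$, the pieces of $F$ on $J$ lie in a space of dimension at most $r_\ell$ that is Chebyshev on $J$.
\end{quote}

At level $\Lambda$, take the single window $(0,1)$ and the span of the functions $|x_i-y_j|^p$. This space is Chebyshev by Theorem \ref{thm:descartes}, and its dimension is at most $n^2\le r_\Lambda$. So $M_\Lambda=1$.

Let $1\le\ell<\Lambda$, and suppose that level $\ell+1$ has been constructed. Cut its windows at the transitions of the subproblems in $\Scal_{k_\ell}$. This gives at most $M_{\ell+1}+E_\ell$ intervals. Let $J$ be one of them, let $V$ be the Chebyshev space of the window containing $J$, and let $U\subset V$ be the span of the pieces of $F$ on $J$. By Lemma \ref{lem:rank}, $\dim U\le r_\ell$. By Lemma \ref{lem:subdivision}, we can cut $J$ into at most $r_\ell r_{\ell+1}$ intervals on which $U$ is Chebyshev. These are the windows of level $\ell$, and
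\begin{equation}\label{eq:windows}
M_\ell\le r_\ell r_{\ell+1}\,(M_{\ell+1}+E_\ell).
\end{equation}

Finally, cut the windows of level $1$ at the transitions of the subproblems in $\Scal_3$. On each of the at most $M_1+E_0$ resulting intervals, $F$ has at most two different pieces, by Lemma \ref{lem:rank}. A transition inside such an interval is a zero of the difference of these pieces. The difference is a nonzero element of a Chebyshev space of dimension at most $r_1$, so it has at most $r_1-1$ zeros there. Counting also all the cut points as possible transitions, we get
\begin{equation}\label{eq:top}
T+1\le r_1(M_1+E_0).
\end{equation}

Put $\Pi_\ell=r_1\prod_{j=1}^\ell r_jr_{j+1}$. Substituting \eqref{eq:windows} repeatedly into \eqref{eq:top}, and then using \eqref{eq:events}, gives
\[
T+1\le\Pi_{\Lambda-1}+\sum_{\ell=0}^{\Lambda-1}\Pi_\ell E_\ell\le\sum_{\ell=0}^{\Lambda-1}\Pi_\ell\,r_\ell\,W\big(\lceil2n/k_\ell\rceil\big).
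\]
Here $r_1=162$, $r_jr_{j+1}=4k_j^6$, and $\prod_{j=1}^\ell k_j=k_\ell^2/9$. Hence $\Pi_\ell r_\ell=4^{\ell+1}3^{-8}k_\ell^{14}$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $n\ge1$, we have $V_n^*\le76\,n^{20}$.
\end{lemma}

\begin{proof}
We first show by induction that $W(n)\le76(n-2)^{20}$ for $n\ge3$. With at most three pairs there are at most $6$ matchings, and two different cost functions agree at no more than $5$ points, by Theorem \ref{thm:descartes}. So $W(3)\le5\binom62+1=76$.

Let $n\ge4$. Configurations with fewer than $n$ pairs are covered by the induction hypothesis, so let $Z$ have exactly $n$ pairs. For $3\le k<n$,
\[
1\le\Big\lceil\frac{2n}k\Big\rceil-2\le\frac{2n-k-1}k\le\frac2k\,(n-2)<n-2 .
\]
The induction hypothesis therefore applies to every term in Lemma \ref{lem:recursion}. Using $k_\ell\ge3^{\ell+1}$, we obtain
\[
\frac{T+1}{76(n-2)^{20}}
\le\sum_{\ell\ge0}\frac{4^{\ell+1}}{3^8}\,k_\ell^{14}\Big(\frac2{k_\ell}\Big)^{20}
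\le\frac{2^{22}}{3^{14}}\sum_{\ell\ge0}\Big(\frac4{729}\Big)^{\ell}
=\frac{4194304}{4782969}\cdot\frac{729}{725}<1 .
\]
This completes the induction. In particular, $W(n)\le76n^{20}$ for all $n\ge1$.

Now take any configuration of $n$ pairs. By Remark \ref{rmk:coinciding}, we may delete pairs of coinciding points with opposite labels until none remain. Consecutive points of a layer have opposite labels, so they are then distinct. Each layer is thus an alternating configuration, say of $n_j$ pairs, with $\sum_jn_j\le n$. By Lemma \ref{lem:layering}, every transition of $F$ is a transition of some layer. Their number is at most $\sum_j76n_j^{20}\le76n^{20}$.
\end{proof}

\noindent The upper bound in Theorem \ref{thm:main} is established.

\section{Proof of the lower bound}\label{sec:lower}

Fix $m\ge1$ and put $q=m+1$. We construct $4m+1$ pairs of points for which $q^2$ different matchings are uniquely optimal at suitable exponents close to $1/2$. The argument has three steps.

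\medskip\noindent
\emph{Step 1. Two clusters.} We place two nearly periodic clusters at a large distance $L$.

\medskip\noindent
\emph{Step 2. Candidate matchings.} An optimal matching has one long arc, and it is determined by the positions $u,v\in\{0,\ldots,m\}$ of the two ends of this arc.

\medskip\noindent
\emph{Step 3. Completing a square.} The cost of the long arc contains a term proportional to $uv$. We tune the clusters so that it becomes the cross term of $(qu-v)^2$. As $p$ varies, the minimiser then runs through all values of $qu-v$.

\medskip\noindent
Throughout this section $m$ is fixed, and all limits and error terms refer to $L\to\infty$.

\subsection{Placing the points}

The function
\[
\psi(t)=2(1+t)\ln(1+t)+2(1-t)\ln(1-t)
\]
is continuous and strictly increasing on $[0,1)$, and $\psi(0)=0$. Put $\eta=1/(4m)$, choose $\zeta\in(0,\eta)$ with $\psi(\eta)=q\,\psi(\zeta)$, and set
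\[
\omega=\psi(\zeta),\qquad a=4+2\eta^2,\qquad b=4+2\zeta^2,\qquad\kappa=\frac{ab}{8q}.
\]
Define increasing sequences $s_0,\ldots,s_{4m}$ and $t_0,\ldots,t_{4m}$, with $s_0=t_0=0$, by listing their successive differences in $m$ groups of four. The $j$-th group is
\[
\begin{array}{lllll}
\text{for } s:\quad & (1+\eta)^2+\delta_j,\quad & 1-\delta_j,\quad & (1-\eta)^2,\quad & 1,\\[0.3em]
\text{for } t:\quad & 1+\delta_j',\quad & (1-\zeta)^2-\delta_j',\quad & 1,\quad & (1+\zeta)^2,
\end{array}
\]
where the small numbers $\delta_j,\delta_j'$ will be chosen below. Whatever their values, $s_{4u}=au$ and $t_{4v}=bv$.

The \textit{left cluster} consists of the points $-s_i$, labelled $x$ for even $i$ and $y$ for odd $i$. The \textit{right cluster} consists of the points $L+t_i$, labelled $y$ for even $i$ and $x$ for odd $i$. Together they form an alternating configuration of $4m+1$ pairs.

\begin{definition}
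For $u,v\in\{0,\ldots,m\}$, the matching $\Mcal_{u,v}$ joins $-s_{4u}$ to $L+t_{4v}$ and pairs all other points with neighbours in their own cluster. Let $f_u(p)$ and $g_v(p)$ be its costs inside the left and right clusters, so that
\[
C_p(\Mcal_{u,v})=f_u(p)+g_v(p)+(L+au+bv)^p .
\]
\end{definition}

\noindent If $d_1,\ldots,d_4$ is the $j$-th group of differences of $s$, then
\begin{equation}\label{eq:increment}
f_j(p)-f_{j-1}(p)=d_1^p-d_2^p+d_3^p-d_4^p,
\end{equation}
and the same holds for $g$ and $t$. When all $\delta_j$ and $\delta'_j$ are zero, this gives
\begin{equation}\label{eq:unperturbed}
f_u(\tfrac12)=g_v(\tfrac12)=2m,\qquad (f_u-f_0)'(\tfrac12)=q\omega u,\qquad (g_v-g_0)'(\tfrac12)=-\omega v .
\end{equation}

\begin{lemma}\label{lem:tuning}
For all large $L$, one can choose $\delta_j,\delta_j'$, tending to $0$ as $L\to\infty$, so that for all $u$ and $v$
\begin{align*}
f_u(\tfrac12)-f_0(\tfrac12)&=\sqrt L-\sqrt{L+au}+\kappa q^2u^2L^{-3/2},\\
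g_v(\tfrac12)-g_0(\tfrac12)&=\sqrt L-\sqrt{L+bv}+\kappa v^2L^{-3/2}.
\end{align*}
\end{lemma}

\begin{proof}
The first line prescribes the $m$ increments $f_j(\frac12)-f_{j-1}(\frac12)$, and the prescribed values tend to $0$. By \eqref{eq:increment}, the $j$-th increment depends only on $\delta_j$. Near $\delta_j=0$ it is a continuous, strictly increasing function that vanishes at $0$. So each prescribed value is attained, at some $\delta_j\to0$. The same argument applies to $g$.
\end{proof}

\noindent We use these values of $\delta_j$ and $\delta_j'$ from now on.

\subsection{Restricting the candidate matchings}

\begin{lemma}\label{lem:candidates}
Fix $\lambda\in\mathbb R$ and let $p=\frac12+\lambda L^{-3/2}$. For all large $L$, every matching that is optimal at $p$ is one of the $\Mcal_{u,v}$.
\end{lemma}

\begin{proof}
Each cluster has an odd number of points, so the number of arcs between the clusters is odd. Each such arc costs $L^p+o(1)$, and all other arcs cost $O(1)$. Hence an optimal matching has exactly one arc between the clusters. The cost of any matching with one such arc is
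\[
L^p+\gamma_{\mathrm{left}}+\gamma_{\mathrm{right}}+o(1),
\]
where each $\gamma$ is the cost of its $2m$ arcs inside a cluster, computed with $p=\frac12$ and $\delta_j=\delta'_j=0$.

Suppose that all these arcs in a cluster join neighbours. Then the remaining point has an even index. If the index is divisible by $4$, then $\gamma=2m$ by \eqref{eq:unperturbed}. If not, then $\gamma=2m+\eta$ on the left and $\gamma=2m+\zeta$ on the right.

Otherwise some arc spans at least three gaps, because its ends have opposite labels. Every gap has length at least $(1-\eta)^2$, so
\[
\gamma\ge(2m-1+\sqrt3)\Big(1-\frac1{4m}\Big)\ge2m+\frac34(\sqrt3-1)-\frac12>2m .
\]
Thus $\gamma_{\mathrm{left}}+\gamma_{\mathrm{right}}$ equals $4m$ for the matchings $\Mcal_{u,v}$ and is larger for all the others. There are finitely many matchings, and the lemma follows.
\end{proof}

\subsection{Matching cost differences}

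\begin{lemma}\label{lem:differences}
Fix $\lambda\in\mathbb R$ and let $p=\frac12+\lambda L^{-3/2}$. Then, with $w=qu-v$,
\[
L^{3/2}\big(C_p(\Mcal_{u,v})-C_p(\Mcal_{0,0})\big)\longrightarrow\kappa w^2+\lambda\omega w .
\]
\end{lemma}

\begin{proof}
Put $\Delta(\theta)=C_\theta(\Mcal_{u,v})-C_\theta(\Mcal_{0,0})$. By Lemma \ref{lem:tuning}, Taylor's formula, and the identity $ab/4=2\kappa q$,
\begin{align*}
\Delta(\tfrac12)&=\sqrt{L+au+bv}-\sqrt{L+au}-\sqrt{L+bv}+\sqrt L+\kappa(q^2u^2+v^2)L^{-3/2}\\
&=\Big(-\frac{ab}4\,uv+\kappa q^2u^2+\kappa v^2\Big)L^{-3/2}+O(L^{-5/2})\\
&=\kappa w^2L^{-3/2}+O(L^{-5/2}).
\end{align*}
By the mean value theorem, $\Delta(p)-\Delta(\frac12)=\lambda L^{-3/2}\Delta'(\theta)$ for some $\theta=\frac12+O(L^{-3/2})$. The long arcs contribute
\[
(L+au+bv)^\theta\ln(L+au+bv)-L^\theta\ln L=O(L^{-1/2}\ln L)
\]
to $\Delta'(\theta)$. Since $\delta_j,\delta_j'\to0$ and $\theta\to\frac12$, the contribution of the other arcs tends to $q\omega u-\omega v$, by \eqref{eq:unperturbed}. Hence $\Delta'(\theta)\to\omega w$.
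\end{proof}

\subsection{Proof of the lower bound}

\begin{lemma}\label{lem:lower}
For every $n\ge1$, we have $V_n^*\ge\lceil n/4\rceil^2-1$.
\end{lemma}

\begin{proof}
For $n\le4$ there is nothing to prove. Otherwise take $m=\lceil n/4\rceil-1\ge1$. Then $4m+1\le n$, and by Remark \ref{rmk:coinciding} it is enough to find $q^2-1$ transitions in the configuration above.

The $q^2$ integers $w=qu-v$, with $u,v\in\{0,\ldots,m\}$, are distinct. Let $w_0=qu_0-v_0$ be one of them, and take $\lambda=-2\kappa w_0/\omega$. The limit in Lemma \ref{lem:differences} becomes
\[
\kappa\big((w-w_0)^2-w_0^2\big),
\]
which is smallest only at $w=w_0$. Together with Lemma \ref{lem:candidates}, this shows that $\Mcal_{u_0,v_0}$ is the unique optimal matching at $p=\frac12+\lambda L^{-3/2}\in(0,1)$, for all large $L$.

Choose one $L$ that is large enough for all $q^2$ values of $w_0$. We obtain $q^2$ exponents with pairwise different unique optimal matchings. Between two consecutive ones there is a transition, since otherwise, by Remark \ref{rmk:pieces} and continuity, one matching would be optimal at both. This gives at least $q^2-1$ transitions.
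\end{proof}

\noindent Lemmas \ref{lem:upper} and \ref{lem:lower} together prove Theorem \ref{thm:main}.

\end{document}
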